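# Identifying the distributed friction dynamics of a drillstring from the hook load: uniqueness, stability, and the role of nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether drillstring-wellbore friction, including its memory, can be determined at the rig. The setting is a coupled hydraulic-structural model whose geometry, normal-load law and fluid drag are known, the drag being laminar near rest. The friction law is of bristle type and contains two unknown functions of two variables: a relaxation kernel, depending on depth and time, and a friction curve, depending on depth and velocity. Under a nondegeneracy condition, the hook-load responses to rig motions started from relaxed rest are proved to determine both functions at almost every depth in contact, over the time lags and speeds that the tests reach. The tests are infinitely many, but their stroke is arbitrarily small and each lasts only one round trip of the stress wave. For Kelvin-Voigt bristles, they determine all viscoelastic parameter profiles and the number of branches. The kernel, weighted by the normal load, depends Lipschitz continuously on two response functions derived from the tests. Nonlinearity is indispensable: explicit passive kernels with different stiffness profiles share the same linearised response at all frequencies. Finally, suppose that the drag is linear and that the friction force is bounded and saturates symmetrically in fast sliding. Then probes of large amplitude recover this force along the string during any repeatable heave, without a constitutive model.

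**Keywords:** Drilling systems; distributed friction dynamics; inverse problems; memory kernels; semilinear hyperbolic systems

## 1 Introduction

When a drillstring hangs from a floating rig, heave drives it along the well, and its lower end pumps pressure waves into the mud. Distributed models are used to predict and attenuate these waves [1, 2]. How much of the motion reaches the bit depends on the friction against the wellbore. Romano and Aamo [3] recently coupled the string and mud equations to a *friction with bristle dynamics* (FrBD) law [4, 5], in which every depth carries its own viscoelastic memory. Their simulations show that the structural response is sensitive to friction, and that surface and downhole signals can differ greatly. They name experimentally identified friction laws as a next step. Since the contact is inaccessible, this raises the question of whether the law is determined by what the rig can measure.

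Existing identification methods address much smaller classes of laws. Aarsnes et al. [6] estimate friction factors from topside data, using an observer designed with the side forces lumped at the bottom of the string. An adaptive observer for finitely many friction parameters in distributed rolling contact is given in [7]. In pile testing, Rausche, Moses and Goble [8] infer the soil resistance from the force and motion at the pile head, for a prescribed soil model.

In the theory of inverse problems, nonlinear interactions are known to reveal information that linear methods do not reach [9]. Nonlinear terms without memory have been recovered in one dimension [10], and in dimensions two and three [11, 12]. Spatially varying linear memory has been recovered from multidimensional measurements, recently in [13, 14]. A well offers a single observation point. Its linearised response is one function of time, whereas the memory kernel is a function of depth and time. To the author's knowledge, no earlier result determines such a kernel from one end of a one-dimensional medium.

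The present paper shows that the nonlinearity of friction supplies the missing variable. There are four results. The first two assume known hydraulics, laminar drag near rest, tests from relaxed rest, and a nondegenerate friction curve. They allow turbulent drag, a tension-dependent normal load, and discontinuous dependence on depth.

1. Hook-load records lasting one round trip determine the kernel and the friction curve, wherever there is contact and over the lags and speeds reached by the tests (Theorem 3.1).
2. The load-weighted kernel satisfies a Lipschitz estimate in terms of two derived response functions (Theorem 3.2).
3. For general passive kernels, uniqueness fails if only linearised data are used, or if the law is linear in one layer (Theorem 3.3).
4. With linear drag, any bounded friction force that saturates symmetrically in fast sliding can be reconstructed from large-amplitude tests (Theorem 3.4).

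Several ingredients are borrowed. Pump-probe testing is an established experimental technique in nonlinear acoustics [15]. Rapidly oscillating probes of finite amplitude, and their rectification, are used in [12]. Layer stripping is classical [16], as is non-uniqueness by a change of variables [17]. The main new step is a formula for the pump-probe response in which the age of the memory is a free parameter. It allows layer stripping for a function of two variables without loss of derivatives.

Section 2 presents the model, Sect. 3 states and discusses the results, and Sect. 4 concludes. The proofs are collected in Appendix A.

### Notation

The standard basis of $\mathbb R^6$ is $\mathbf e_1,\dots,\mathbf e_6$, and $\mathbf e\triangleq\mathbf e_1+\mathbf e_2$. The symbol $*$ denotes causal convolution in time at fixed depth, and a hat denotes the Laplace transform. All coefficients are Borel functions of the depth $x$. Bounds and Lipschitz constants are always uniform in $x$. The constant $C$ may change from line to line.

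## 2 Model

The model is that of [3], written for the deviations from static equilibrium and with a more general friction law.

### 2.1 Drillstring and fluid dynamics

Depth is measured by the travel time $x\in[0,\ell]$ of the stress wave, and $T\triangleq2\ell$ is the round-trip time. Let $v$ be the string velocity, $\sigma$ the stress deviation, and $Z_{\rm s}$ the string impedance. Set $w_1=(v-\sigma/Z_{\rm s})/2$ and $w_2=(v+\sigma/Z_{\rm s})/2$. Let $(w_3,w_4)$ and $(w_5,w_6)$ be the Riemann variables of the mud in the pipe and in the annulus. Then

$$\partial_t\mathbf w+\boldsymbol\Lambda\,\partial_x\mathbf w=\mathbf S(x,\mathbf w)-\mathbf eF,\qquad v=\mathbf e^{\rm T}\mathbf w,\tag{1}$$

where $\boldsymbol\Lambda=\operatorname{diag}(1,-1,c,-c,c,-c)$, and $c\in(0,1)$ is the ratio of the wave speeds in mud and steel. The parameters of [3] give $c\approx0.25$ and $T\approx1$ s. The source $\mathbf S$ collects fluid drag and changes of cross-section. The friction force is

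$$F=\bigl(N(x)+\mathbf n(x)^{\rm T}\mathbf w\bigr)f,\tag{2}$$

where $f$ is the normalised friction force. The bracket is the rescaled normal load, which depends affinely on the effective tension.

**Assumption 2.1.** The functions $\mathbf S$, $N$ and $\mathbf n$ are known and satisfy the following conditions.

1. $\mathbf S(x,\cdot)$ is locally Lipschitz, and $bS_1(x,b\mathbf e_1)\le Cb^2$ for all $b\in\mathbb R$.
2. There are $w_*>0$ and a bounded matrix $\mathbf A(x)$ such that $\mathbf S(x,\mathbf w)=\mathbf A(x)\mathbf w$ for $|\mathbf w|\le w_*$.
3. $N$ and $\mathbf n$ are bounded, and $\mathbf n=\mathbf 0$ wherever $N=0$.

The inequality in the first condition holds because drag opposes the motion of the string through still mud. The second condition expresses laminar flow near rest. In the third, $\mathbf n$ must vanish with $N$ if the normal load is to be nonnegative near equilibrium.

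A sharp velocity pulse of height $b$ at the rig has height $\alpha(x,b)$ at depth $x$, where

$$\partial_x\alpha=S_1(x,\alpha\mathbf e_1),\qquad\alpha(0,b)=b.\tag{3}$$

For $V>0$, define the interval $I_V(x)\triangleq\{\alpha(x,b):|b|\le V\}$. By Assumption 2.1, $C^{-1}\le\alpha(x,b)/b\le C$ for $0<|b|\le V$. In the laminar range, $\alpha=a(x)b$ with $a(x)\triangleq\exp\int_0^xA_{11}$.

### 2.2 Friction dynamics

After reversing the sign of $f$ and listing the branches of both bodies together, the FrBD law of [3] reads

$$\frac{\partial_tf}{k(x)}+\sum_{i=1}^m\partial_tz_i=v-g(x,v)f,\qquad\partial_tz_i=-\nu_i(x)z_i+\frac f{c_i(x)}.\tag{4}$$

Here $g=\sqrt{v^2+\varepsilon}/\mu(x,v)$, where $\mu$ is the friction coefficient and $\varepsilon\ge0$ is fixed. The parameters $k,c_i,\nu_i$ lie between positive constants. The rates $\nu_i(x)$ are taken to be distinct, since branches with equal rates act as one.

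For zero initial states, Eq. (4) is equivalent to

$$f=K*\bigl(v-G(x,v)f\bigr),\tag{5}$$

with $G(x,v)=g(x,v)-g(x,0)$ and

$$\frac1{\widehat K(x,s)}=\frac s{k(x)}+g(x,0)+\sum_{i=1}^m\frac{s}{c_i(x)\,(s+\nu_i(x))}.\tag{6}$$

This paper studies Eq. (5) without imposing the form (6).

**Definition 2.1.** A law $(K,G)$ is *admissible* if $K(x,\cdot)$ is Lipschitz on $[0,T]$, the stiffness $k(x)\triangleq K(x,0)$ lies between positive constants, $G(x,\cdot)$ is locally Lipschitz, and $G(x,0)=0$. It is *nondegenerate* if there are $v_*>0$ and a continuous function $g_*$ such that

$$G(x,v)+G(x,-v)\ge g_*(v)>0,\qquad0<v\le v_*.\tag{7}$$

For bounded $\mu$, condition (7) always holds when $\varepsilon=0$. It also holds when $\varepsilon>0$ and $\mu(x,v)\le\mu(x,0)$ for small $v$, which covers constant coefficients and Stribeck curves.

### 2.3 Boundary conditions and measurement

With rig velocity $h$ and constant surface pressure, the conditions at the rig are

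$$w_1+w_2=h(t),\qquad w_3=w_4,\qquad w_5=w_6\qquad\text{at }x=0.\tag{8}$$

The output is $y[h](t)\triangleq w_2(0,t)$. Since $\sigma(0,t)=Z_{\rm s}(2y-h)$, it is equivalent to the hook load. No hydraulic measurement is used.

Except in Sect. 3.4, tests start from relaxed rest, so that $\mathbf w=\mathbf 0$ and $f=0$ for $t<x$. The output on $[0,T]$ then depends only on the triangle $x\le t\le T-x$. The bottom conditions and the fluid below the bit therefore play no part.

Solutions are bounded functions satisfying the equations integrated along the characteristics. The tests belong to

$$\mathcal H(V,\varrho)\triangleq\bigl\{h\in C_c^\infty(0,T):\|h\|_\infty\le V,\ \|h\|_{L^1}\le\varrho\bigr\},$$

so $V$ bounds the rig speed and $\varrho$ its total travel. For each $V$, Lemma A.1 gives a unique solution when $\varrho$ is small enough. This smallness is assumed throughout.

## 3 Theoretical analysis

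### 3.1 Identifiability

The main result determines the friction law from tests of arbitrarily small stroke.

**Theorem 3.1 (Uniqueness of the friction law).** *Let Assumption 2.1 hold, and let $(K,G)$ and $(\widetilde K,\widetilde G)$ be admissible laws, the first being nondegenerate. Suppose that, for some $V,\varrho>0$,*

$$y[h]=\widetilde y[h]\quad\text{on }[0,T]\qquad\text{for all }h\in\mathcal H(V,\varrho).$$

*Then, for almost every $x\in(0,\ell)$ with $N(x)\ne0$,*

$$K(x,\cdot)=\widetilde K(x,\cdot)\ \text{ on }[0,T-2x],\qquad G(x,\cdot)=\widetilde G(x,\cdot)\ \text{ on }I_V(x).$$

*If both laws have the form (4), then at these depths they have the same number of branches, the same $k$, the same pairs $(c_i,\nu_i)$, and the same function $g(x,\cdot)$ on $I_V(x)$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.1 (Sharpness and downhole prediction).** Where $N=0$, the friction law exerts no force and cannot be observed. A record of length $T'<T$ carries no information about depths beyond $T'/2$, so the observation time is minimal. For the law (4) with $\mu=\mu(x)$, the theorem determines every friction parameter that affects the motion. Once the bottom configuration is specified, the tests thus fix the whole model of [3], and with it the downhole response to any heave.

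In the class simulated in [3], natural heave is already an informative input when the drag is linear.

**Corollary 3.1 (Random heave).** *Let Assumption 2.1 hold with $\mathbf S=\mathbf A\mathbf w$ for all $\mathbf w$. Consider laws (4) with $\varepsilon>0$ and with $\mu=\mu(x)$ between positive constants. Let $h$ be a centred stationary Gaussian process with continuous paths and a nonzero spectral density, applied from relaxed rest.*

1. *If two given laws differ on a subset of $\{N\ne0\}$ of positive measure, then almost surely a single record on $[0,T]$ distinguishes them.*
2. *Almost surely, an infinite sequence of independent records distinguishes all such pairs simultaneously.*

*Proof.* See Appendix A.4. ∎

### 3.2 Pump-probe response and stability

The *linearised system* is obtained by setting $\mathbf S=\mathbf A\mathbf w$, $\mathbf n=\mathbf 0$ and $G=0$. Its output is $R*h$ for a bounded function $R$, and $y[\kappa h]/\kappa\to R*h$ as $\kappa\to0$.

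A second response function is obtained by adding a short oscillation to the weak input $\kappa h$. Fix a nonzero $p\in C_c^\infty(0,1)$ with

$$p(1-\theta)=-p(\theta),\qquad\|a\|_\infty\|p\|_\infty<\min\{w_*,v_*\}.$$

For $\tau_0\in(0,T)$, set $p_\kappa(t)\triangleq p\bigl((t-\tau_0)/\kappa^2\bigr)$.

**Theorem 3.2 (Pump-probe limit and Lipschitz stability).** *Let Assumption 2.1 hold.*

*(i) For each admissible law there is a unique continuous function $M(\tau,r)$ on $\{\tau,r\ge0,\ \tau+r\le T\}$ such that, for all $h\in C_c^\infty(0,T)$ and $\tau_0\in(0,T)$,*

$$\lim_{\kappa\downarrow0}\frac{y[\kappa h+p_\kappa]-y[\kappa h]}{\kappa^3}=\mathbf 1_{t>\tau_0}\int_0^{\tau_0}M(\tau_0-t',\,t-\tau_0)\,h(t')\,dt'\tag{9}$$

*as distributions on $(0,T)$.*

*(ii) For two admissible laws, the first being nondegenerate,*

$$\operatorname*{ess\,sup}_{0<x<\ell}\ |N(x)|\,\bigl\|K(x,\cdot)-\widetilde K(x,\cdot)\bigr\|_{W^{1,\infty}(0,T-2x)}\le C\mathcal D,\tag{10}$$

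*where*

$$\mathcal D\triangleq\|\partial_t(R-\widetilde R)\|_\infty+\|\partial_r(M-\widetilde M)\|_\infty+\|\partial_\tau\partial_r(M-\widetilde M)\|_\infty<\infty.$$

*The constant depends only on the known data, on $p$, and on the bounds in Definition 2.1.*

*Proof.* See Appendix A.2. ∎

**Remark 3.2 (Mechanism).** The proof gives

$$M(\tau,r)=\int_0^{r/2}N(x)\gamma(x)\,\Phi(x,\tau)\,\Phi^\dagger(x,r-2x)\,dx,\qquad\gamma(x)\triangleq\int_0^1G\bigl(x,a(x)p(\theta)\bigr)\,d\theta.\tag{11}$$

Here $\Phi(x,\tau)$ is the linearised friction force a time $\tau$ after an impulse has passed depth $x$, and $\Phi^\dagger$ is its adjoint counterpart. The probe has zero mean, so its linear effect is negligible. By (7), however, it releases a small fraction of the force stored in the bristles. The launch time of the probe selects the age of the memory, and the arrival time of the echo selects the depth.

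### 3.3 The role of nonlinearity

The next theorem shows that the conclusion of Theorem 3.1 has no linear analogue.

**Theorem 3.3 (Non-uniqueness for linear layers).** *Let $J\subset(0,\ell)$ be a compact interval on which $\mathbf S=\mathbf 0$, $\mathbf n=\mathbf 0$, and $N$ is a positive constant. Suppose that, on $J$, the kernel $K$ has the form (6) with constant parameters and $g(x,0)>0$. For every $\phi\in C_c^\infty(\operatorname{int}J)$ that is small enough in $C^3$, there is an admissible kernel $\widetilde K$, equal to $K$ outside $J$, with the following properties.*

1. *For $x\in J$, the transform of $\widetilde K(x,\cdot)$ is rational and stable, with positive real part on the imaginary axis. Moreover, $\widetilde K(x,0)=k+\phi'(x)/N$.*
2. *Every solution of the linearised system with kernel $K$, started from rest and on any time interval, agrees outside $J$ with a solution for $\widetilde K$.*
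3. *If $G=0$ on $J$, the same is true of the nonlinear systems with laws $(K,G)$ and $(\widetilde K,G)$.*

*Proof.* See Appendix A.5. ∎

Thus small-signal frequency responses do not even determine the stiffness profile of a passive law, and nondegeneracy cannot be dropped from Theorem 3.1. The kernel $\widetilde K$ need not have the special form (6).

### 3.4 Friction without a constitutive model

If large probes are allowed, Eqs. (2) and (5) can be discarded. In this subsection, the initial state and the bottom conditions may be unknown, provided that they are the same in every test.

**Assumption 3.1.** $\mathbf S=\mathbf A\mathbf w$, with $\mathbf A$ bounded and known. Each locally bounded input $h$ on $[0,\infty)$ produces a locally bounded solution $(\mathbf w[h],F[h])$ of (1) and (8), with the following properties.

1. *Causality:* if two inputs agree on $[0,\tau]$, their solutions agree for $t-x<\tau$.
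2. *Boundedness:* $|F[h]|\le F_{\max}$ for all $h$.
3. *Saturation:* there is a function $F_\infty(x)$, which need not be known, such that $F[h_j](x,t)\to\pm F_\infty(x)$ whenever $v[h_j](x,\cdot)\to\pm\infty$ uniformly on some interval $[t-\theta,t]$ with $\theta>0$.

Coulomb friction has the last two properties. So does the law (4) when $\mathbf n=\mathbf 0$, $\mu$ lies between positive constants, and $\mu(x,v)$ has a common limit as $v\to\pm\infty$. This is verified in Appendix A.6.

**Theorem 3.4 (Reconstruction of the friction force).** *Under Assumption 3.1, there are a number $\lambda\ge0$ and a bounded kernel $\Psi^\circ$, depending only on $\mathbf A$, $c$ and $\ell$, for which the following holds. Set $P_\tau(t)\triangleq e^{\lambda(t-\tau)}\mathbf 1_{t>\tau}$ and $a^\dagger(x)\triangleq\exp\int_0^xA_{22}$. For every input $h$ and every $\tau>0$, the limit*

$$Y(\tau,\cdot)\triangleq\lim_{b\to\infty}\Bigl(\tfrac12y[h+bP_\tau]+\tfrac12y[h-bP_\tau]-y[h]\Bigr)\tag{12}$$

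*exists in $L^1(\tau,\tau+T)$. For almost all $(x,\tau)$, the force $F=F[h]$ satisfies*

$$a^\dagger(x)F(x,\tau+x)+2\int_0^x\Psi^\circ(\xi,2x-2\xi)\,F(\xi,\tau+\xi)\,d\xi=-2\,\partial_\tau Y(\tau,t)\big|_{t=\tau+2x}.\tag{13}$$

*This Volterra equation determines $F[h]$ almost everywhere in $\{0<x<\ell,\ t>x\}$. If $\mathbf A=\mathbf 0$, it reduces to $F(x,t)=-2(\partial_\tau Y)(t-x,t+x)$.*

*Proof.* See Appendix A.6. ∎

**Remark 3.3 (Interpretation).** The two probes erase the friction memory and saturate the force in opposite directions. Their average therefore switches friction off behind a front launched at time $\tau$. Moving this front reveals the force that the heave alone would have produced.

## 4 Conclusions

For a well with known hydraulics and a nondegenerate bristle law, hook-load tests from relaxed rest determine the depth-dependent friction memory and friction curve over the ranges that they reach. The information is carried by the nonlinearity of friction, and for general kernels it is lost on linearisation. With linear drag and large probes, boundedness and symmetric saturation of the force can replace the constitutive model.

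These are identifiability results, and no numerical or field validation is claimed. Determining a law within the whole class uses infinitely many tests, and the limits (9) and (12) involve very short or very large probes. The estimate (10) concerns the derived functions $R$ and $M$, not noisy raw records. Recovery from finitely many band-limited tests, and the simultaneous identification of the fluid drag, are left open.

## Appendix A: Technical results

Except in Appendix A.5, fields are written in the variables $x$ and $\tau=t-x$. Set

$$\Omega_\Theta\triangleq\{x,\tau\ge0:\ 2x+\tau\le\Theta\},\qquad\Omega\triangleq\Omega_T,\qquad\|q\|_\star\triangleq\int_0^T\sup_{x:\,(x,\tau)\in\Omega}|q(x,\tau)|\,d\tau.$$

A backward characteristic stays in $\Omega_\Theta$ until it meets $x=0$ or $\tau=0$. The characteristics of $w_1$ are the lines $\tau=\text{const}$. Along all the others, $d\tau/dt\ge1-c>0$.

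### A.1 Preliminary bounds

A system has *sources* $(\mathbf s,q)$ if $\mathbf s$ is added to the right-hand side of (1) and $q$ is added inside the bracket of (5).

**Lemma A.1.** *Let Assumption 2.1 hold, and let the law be admissible.*

*(i) Let $\Delta$ denote the difference between two bounded solutions with possibly different inputs and sources. Set $L\triangleq\|\Delta h\|_{L^1}+\|\Delta\mathbf s\|_\star+\|\Delta q\|_\star$. Then, on $\Omega$,*

$$|\Delta f|+\sum_{j\ge2}|\Delta w_j|\le CL,\qquad|\Delta w_1(x,\tau)|\le C\Bigl(L+|\Delta h(\tau)|+\sup_\xi|\Delta\mathbf s(\xi,\tau)|\Bigr).\tag{14}$$

*The constant depends on a bound for the solutions, except for the linearised system.*

*(ii) Without sources, if $|h|\le V$ and $\|h\|_{L^1}$ is small enough, there is a unique solution, and*

$$|\mathbf w-\alpha(x,h(\tau))\mathbf e_1|+|f|\le C\|h\|_{L^1}.\tag{15}$$

*For the linearised system, this holds with $\alpha=ah$ for every bounded $h$.*

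*(iii) For the linearised system with $h=0$ and $q=0$,*

$$\sup_{\Omega_\Theta}|\mathbf w|\le C\int_0^{\Theta/2}\sup_{\tau\le\Theta-2x}|\mathbf s(x,\tau)|\,dx.\tag{16}$$

*Proof.* (i) Let $W(\tau)$ be the supremum of $|\Delta f|+\sum_{j\ge2}|\Delta w_j|$ up to time $\tau$. At fixed $\tau$, the equation for $w_1$ is an ODE in $x$ with initial value $h-w_2$. Grönwall's inequality gives

$$|\Delta w_1|\le C\bigl(|\Delta h|+\sup_\xi|\Delta\mathbf s|+W\bigr).$$

Insert this bound into (5) and into the integral equations for $w_2,\dots,w_6$, treating $w_4,w_6$ before $w_3,w_5$. The result is $W(\tau)\le CL+C\int_0^\tau W$, which proves (14).

(ii) Cut off the nonlinearities outside $\{|\mathbf w|\le1+\sup|\alpha|,\ |f|\le1\}$, the supremum being over $x$ and $|b|\le V$. The system becomes globally Lipschitz, and Picard iteration along the characteristics solves it. Comparison with the zero solution in (14) bounds $f,w_2,\dots,w_6$ by $C\|h\|_{L^1}$. Comparing the ODE for $w_1$ with (3) then gives (15). For small $\|h\|_{L^1}$, the cut-off is inactive. Uniqueness follows from (i).

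(iii) No characteristic speed vanishes. Hence the integral of $|\mathbf s|$ along any characteristic in $\Omega_\Theta$ is bounded by the right-hand side of (16). Grönwall's inequality in $t$ concludes the proof. ∎

Let $\boldsymbol\Pi$ be the permutation matrix exchanging $1\leftrightarrow2$, $3\leftrightarrow4$ and $5\leftrightarrow6$. A dagger marks quantities of the linearised system with $\mathbf A$ replaced by $\boldsymbol\Pi\mathbf A^{\rm T}\boldsymbol\Pi$. This agrees with the earlier definition of $a^\dagger$.

**Lemma A.2 (Kernels and reciprocity).** *There is a bounded kernel $\mathbf U$ on $\Omega$ such that the linearised system without sources has the solution*

$$\mathbf w=ah\,\mathbf e_1+\mathbf U*h,\qquad f=\Phi*h,\qquad\Phi\triangleq aK+K*\Psi,\qquad\Psi\triangleq\mathbf e^{\rm T}\mathbf U.\tag{17}$$

*The kernel $\Phi$ is Lipschitz in $\tau$, and $\Phi(x,0)=ak$. With $h=0$ and bounded sources, the output of the linearised system is, for almost every $t$,*

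$$y(t)=\int_0^{t/2}\bigl[a^\dagger s_2+(\boldsymbol\Pi\mathbf U^\dagger)^{\rm T}*\mathbf s-N\,\Phi^\dagger*q\bigr](x,t-2x)\,dx.\tag{18}$$

*Proof.* The map $h\mapsto\mathbf w-ah\mathbf e_1$ is linear and commutes with time shifts. By (15), it is bounded from $L^1$ to $L^\infty$. Its value at the unit step is therefore Lipschitz in $\tau$. Let $\mathbf U$ be the $\tau$-derivative of that value. Then (17) holds for step functions, and by density for all bounded $h$. Moreover, $\partial_\tau\Phi=a\,\partial_\tau K+k\Psi+\partial_\tau K*\Psi$ is bounded.

To prove (18), take a smooth input $h^\dagger$ vanishing near zero, and put $\mathbf w^*=\boldsymbol\Pi\mathbf w^\dagger$. In the variables $(x,t)$, this function is Lipschitz and satisfies

$$\partial_t\mathbf w^*-\boldsymbol\Lambda\partial_x\mathbf w^*=\mathbf A^{\rm T}\mathbf w^*-\mathbf eNf^\dagger.$$

Since $f^\dagger=K*v^\dagger$ and $f=K*(v+q)$, convolution in $t$ gives

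$$\partial_x\bigl(\mathbf w^{*\rm T}*\boldsymbol\Lambda\mathbf w\bigr)=\mathbf w^{*\rm T}*\mathbf s+N(f^\dagger*v-v^\dagger*f)=\mathbf w^{*\rm T}*\mathbf s-Nf^\dagger*q.$$

The differentiated quantity vanishes for $x\ge t/2$. By (8), it equals $-h^\dagger*y$ at $x=0$. Integrating in $x$ and using (17) yields (18) convolved with $h^\dagger$, and $h^\dagger$ is arbitrary. ∎

In particular, $R=U_2(0,\cdot)$. Three further formulae will be used.

First, for $\psi\in C_c^\infty(0,T)$, Eq. (18) gives

$$\int_0^T\psi y\,dt=\iint_\Omega(\boldsymbol\zeta^{\rm T}\mathbf s-\chi q)\,dx\,d\tau,\qquad\chi(x,\tau)\triangleq N(x)\int_0^{T-2x}\Phi^\dagger(x,\theta)\,\psi(2x+\tau+\theta)\,d\theta.\tag{19}$$

The weights $\boldsymbol\zeta$ and $\chi$ depend on $\tau$ only through $\psi$. They are therefore bounded and Lipschitz in $\tau$, and they vanish near $2x+\tau=T$.

Second, call the linearised system with $N=0$ *frictionless*, and let $\Psi^\circ$ be its kernel $\Psi^\dagger$. For $h=0$ and $\mathbf s=\mathbf eu$, its output is

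$$y(t)=\int_0^{t/2}\bigl[a^\dagger u+\Psi^\circ*u\bigr](x,t-2x)\,dx.\tag{20}$$

Third, let $B$ be bounded on $\Omega$ and Lipschitz in $\tau$. Then $I(t)=\int_0^{t/2}B(x,t-2x)\,dx$ is Lipschitz, and

$$2I'(2x)=B(x,0)+2\int_0^x\partial_\tau B(\xi,2x-2\xi)\,d\xi\qquad\text{for a.e. }x.\tag{21}$$

This follows by writing $B(x,\tau)=B(x,0)+\int_0^\tau\partial_\tau B$ and applying Fubini's theorem.

### A.2 Proof of Theorem 3.2

#### A.2.1 The pump-probe limit

Put $\eta=\kappa^2$. Let superscripts $0$ and $1$ refer to the inputs $\kappa h$ and $\kappa h+p_\kappa$, and let $\Delta$ denote solution $1$ minus solution $0$. Lemma A.1 gives

$$\mathbf w^1=ap_\kappa\mathbf e_1+O(\kappa),\qquad\mathbf w^0,f^0,f^1=O(\kappa),\qquad\|\Delta\mathbf w\|_\star+\|\Delta f\|_\infty=O(\eta).$$

For small $\kappa$, both solutions lie in the laminar range. They therefore solve the linearised system with sources

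$$\mathbf s^i=-\mathbf e(\mathbf n^{\rm T}\mathbf w^i)f^i,\qquad q^i=-G(x,v^i)f^i.$$

Since $\mathbf s^0,q^0=O(\kappa^2)$, Eq. (14) gives $y[\kappa h]=\kappa R*h+O(\kappa^2)$ and $f^0=\kappa f_h+O(\kappa^2)$, where $f_h\triangleq\Phi*h$.

**Outside the probe.** The Lipschitz bounds imply

$$\|\Delta\mathbf s\|_\star+\|\Delta q\|_\star\le C\bigl(\|\mathbf w^1\|_\star\|\Delta f\|_\infty+\|\Delta\mathbf w\|_\star\|f^0\|_\infty\bigr)=O(\kappa\eta).$$

By (14) and (17), up to errors $O(\kappa\eta)$ in $L^1(\Omega)$,

$$\Delta\mathbf w=ap_\kappa\mathbf e_1+\mathbf U*p_\kappa,\qquad\Delta f=\Phi*p_\kappa.$$

Both convolutions are $o(\eta)$ in $L^1(\Omega)$, because $\int p_\kappa=0$ and translations are continuous in $L^1$. Outside the strip $\tau_0<\tau<\tau_0+\eta$,

$$|\Delta\mathbf s|+|\Delta q|\le C\kappa\bigl(|\Delta\mathbf w|+|\Delta f|\bigr).$$

Thus $\Delta\mathbf s$ and $\Delta q$ have $L^1$ norm $o(\kappa\eta)$ there.

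**Inside the probe.** On the strip, $f^1=\kappa f_h(x,\tau_0)+O(\kappa^2)$. Hence

$$\Delta\mathbf s=-\kappa\,\mathbf e\,n_1ap_\kappa f_h(x,\tau_0)+O(\kappa^2),\qquad\Delta q=-\kappa\,G(x,ap_\kappa)f_h(x,\tau_0)+O(\kappa^2).$$

**Passage to the limit.** The output difference is $R*p_\kappa$ plus the response to $(\Delta\mathbf s,\Delta q)$. Test it against $\psi$ and use (19). Because $p_\kappa$ has zero mean, $R*p_\kappa$ contributes $O(\eta^2)$, and the leading term of $\Delta\mathbf s$ contributes $O(\kappa\eta^2)$. The remainders on the strip contribute $O(\kappa^2\eta)$. Consequently,

$$\int_0^T\psi\,\Delta y\,dt=\kappa\eta\int_0^{(T-\tau_0)/2}\chi(x,\tau_0)\gamma(x)f_h(x,\tau_0)\,dx+o(\kappa\eta).$$

This is (9), with $M$ given by (11). Varying $h$ and $\tau_0$ shows that (9) determines $M$.

#### A.2.2 The stability estimate

Let $\delta$ denote the difference between quantities of the first and second laws. The symmetry of $p$ and condition (7) imply $\inf\gamma>0$.

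Fix $\Theta\in(0,T]$. At depth $x<\Theta/2$, let $\|\cdot\|$ be the norm of $W^{1,\infty}(0,\Theta-2x)$, and define

$$E(x,\Theta)\triangleq|N|\bigl(|\delta\gamma|+\|\delta K\|+\|\delta\Phi\|+\|\delta\Phi^\dagger\|\bigr),\qquad H(x)\triangleq\mathcal D+\int_0^xE(\xi,\Theta)\,d\xi.$$

Also set

$$E^*(\Theta)\triangleq\operatorname*{ess\,sup}_{x<\Theta/2}E(x,\Theta),\qquad U^*(\Theta)\triangleq\operatorname*{ess\,sup}_{\Omega_\Theta}\bigl(|\delta\mathbf U|+|\delta\mathbf U^\dagger|\bigr).$$

Both are finite by Lemma A.2. Constants below do not depend on $\Theta$.

**Step 1: the stiffness.** For each $h$, the difference $\delta\mathbf U*h$ solves the frictionless system with zero input and source $-\mathbf eN\,\delta\Phi*h$. By time invariance, $\delta\mathbf U$ is the solution with source $-\mathbf eN\delta\Phi$. Equation (20) gives

$$\delta R(t)=-\int_0^{t/2}N\bigl[a^\dagger\delta\Phi+\Psi^\circ*\delta\Phi\bigr](x,t-2x)\,dx.$$

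Apply (21), noting that $\delta\Phi(x,0)=a\,\delta k$. It follows that $\delta R$ is Lipschitz and that $|N\delta k|\le CH(x)$ almost everywhere.

**Step 2: the force kernel.** Applying (21) to (11), with $\tau$ as a parameter, gives

$$2\,\partial_rM(\tau,2x)=Na^\dagger\gamma k\,\Phi(x,\tau)+2\int_0^x(N\gamma)(\xi)\,\Phi(\xi,\tau)\,(\partial_\tau\Phi^\dagger)(\xi,2x-2\xi)\,d\xi.$$

The parameter $\tau$ occurs only in the undifferentiated factors $\Phi$. The identity may therefore be differentiated once in $\tau$ without loss. Hence $\mathcal D<\infty$, and subtraction yields

$$|N|\,\|\delta(\gamma k\Phi)\|\le CH(x).$$

At $\tau=0$, this bounds $|N\delta(\gamma k^2)|$. Together with Step 1, it bounds $|N\delta\gamma|$. Since $\gamma k\,\delta\Phi=\delta(\gamma k\Phi)-\widetilde\Phi\,\delta(\gamma k)$, it follows that

$$|N|\bigl(|\delta\gamma|+\|\delta\Phi\|\bigr)\le CH(x).\tag{22}$$

**Step 3: Grönwall's inequality in depth.** From (17),

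$$a\,\delta K+\Psi*\delta K=\delta\Phi-\widetilde K*\delta\Psi,\qquad\delta\Phi^\dagger=a^\dagger\delta K+\Psi^\dagger*\delta K+\widetilde K*\delta\Psi^\dagger.$$

The first identity is a Volterra equation for $\delta K$ with a bounded resolvent kernel. Using $\|u_1*u_2\|\le C\|u_1\|_\infty\|u_2\|$, one obtains

$$\|\delta K\|+\|\delta\Phi^\dagger\|\le C\bigl(\|\delta\Phi\|+U^*(\Theta)\bigr).$$

With (22), this gives $E(x,\Theta)\le C(H(x)+U^*(\Theta))$. Grönwall's inequality in $x$ then yields

$$E^*(\Theta)\le C\bigl(\mathcal D+U^*(\Theta)\bigr).\tag{23}$$

**Step 4: Grönwall's inequality in echo time.** The function $E^*$ is nondecreasing, so it is continuous outside a countable set. Therefore, almost everywhere,

$$|N\delta\Phi(x,0)|\le E^*(2x),\qquad|N\partial_\tau\delta\Phi(x,\tau)|\le E^*(2x+\tau).$$

It follows that

$$\sup_{\tau\le\Theta-2x}|N\delta\Phi(x,\tau)|\le E^*(2x)+\int_0^\Theta E^*.$$

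The same holds for $\delta\Phi^\dagger$. Apply (16) to the frictionless systems solved by $\delta\mathbf U$ and $\delta\mathbf U^\dagger$. This gives $U^*(\Theta)\le C\int_0^\Theta E^*$. Inserting the bound into (23) and applying Grönwall's inequality yields $E^*(T)\le C\mathcal D$, which contains (10). ∎

### A.3 Proof of Theorem 3.1

**The kernel.** Choose the probe with $\|p\|_\infty<V$. For small $\kappa$, the inputs in (9) belong to $\mathcal H(V,\varrho)$. Thus $R=\widetilde R$ and $M=\widetilde M$, and (10) gives the assertion on $K$.

On $\{N=0\}$, the force (2) vanishes. The second law may therefore be replaced there by the first without changing any output. The same is true on a null set of depths. From now on, $K=\widetilde K$ on $\Omega$.

**The friction curve.** Define the bounded function

$$d(x)\triangleq\sup_{v\in I_V(x)\setminus\{0\}}\frac{|\delta G(x,v)|}{|v|}.$$

Fix $b$ with $0<|b|\le V$, and take any $u\in C_c^\infty(0,1)$ with $|u|\le|b|$. Apply the input $h(t)=u(t/\eta)$, which lies in $\mathcal H(V,\varrho)$ for small $\eta$. Constants below are independent of $b$, $u$ and $\eta$. By (15),

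$$|\widetilde{\mathbf w}-\alpha(x,h(\tau))\mathbf e_1|+|\widetilde f|\le C|b|\eta,\tag{24}$$

and likewise for $(\mathbf w,f)$.

The second solution satisfies the equations of the first law with source $q_0\triangleq\delta G(x,\widetilde v)\widetilde f$. Since $\|q_0\|_\star=O(\eta^2)$, Eq. (14) gives $|\delta\mathbf w|+|\delta f|=O(\eta^2)$.

Now regard $(\widetilde{\mathbf w}-\mathbf w,\widetilde f-f)$ as a solution of the linearised system with zero input. Its sources are $q_0$ and the differences, between the two solutions, of

$$\mathbf S(x,\mathbf w)-\mathbf A\mathbf w,\qquad-\mathbf e(\mathbf n^{\rm T}\mathbf w)f,\qquad-G(x,v)f.$$

These differences are $O(\eta^2)$ for $\tau<\eta$. For $\tau>\eta$, both solutions are $O(\eta)$, so the first difference vanishes and the others are $O(\eta^3)$. Their total $L^1$ norm is thus $O(\eta^3)$. Since the outputs agree, Eq. (19) implies

$$\iint_\Omega\chi q_0\,dx\,d\tau=O(\eta^3).\tag{25}$$

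For $\tau<\eta$, Eqs. (5) and (24) give $\widetilde f=k\int_0^\tau\alpha(x,h(\theta))\,d\theta+O(\eta^2)$. Hence, uniformly in $x$ away from $\ell$,

$$\eta^{-2}\int_0^\eta q_0\,d\tau\to\Gamma(x)\triangleq k(x)\int_0^1\delta G\bigl(x,\alpha(x,u(\theta))\bigr)\int_0^\theta\alpha(x,u(\theta'))\,d\theta'\,d\theta,$$

and $|\Gamma|\le Cb^2d$.

For $\tau>\eta$ and small $\eta$, one has $\widetilde v\in I_V(x)$, because these intervals contain a fixed neighbourhood of zero. By (24), $|q_0|\le Cb^2\eta^2d(x)$ there. Along a subsequence, $\eta^{-2}q_0\mathbf 1_{\tau>\eta}$ therefore converges weak-$*$ to a function $\bar q$ with $|\bar q|\le Cb^2d(x)$.

Divide (25) by $\eta^2$ and pass to the limit. As $\psi$ is arbitrary,

$$\int_0^{t/2}N\bigl[\Gamma\Phi^\dagger+\bar q*\Phi^\dagger\bigr](x,t-2x)\,dx=0,\qquad0<t<T.$$

The bracket equals $\Gamma a^\dagger k$ at $\tau=0$, and its $\tau$-derivative is bounded by $Cb^2d(x)$. Formula (21) gives

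$$|N(x)\Gamma(x)|\le Cb^2\int_0^x|N(\xi)|\,d(\xi)\,d\xi\qquad\text{for a.e. }x.$$

Let $u\to b$ pointwise on $(0,1)$ along a sequence. Then $\Gamma\to\frac12k\,\alpha\,\delta G(x,\alpha)$, where $\alpha=\alpha(x,b)$. Divide by $\alpha^2\ge b^2/C$, and take the supremum over a countable dense set of values of $b$. This yields

$$|N(x)|\,d(x)\le C\int_0^x|N(\xi)|\,d(\xi)\,d\xi.$$

By Grönwall's inequality, $Nd=0$ almost everywhere.

**The FrBD parameters.** Kernels of the form (6) are analytic in time. Equality on $[0,T-2x]$ therefore implies equality of the rational functions (6). Their poles are $-\nu_i$, with residues $-\nu_i/c_i$. Their slope at infinity is $1/k$, and their value at zero is $g(x,0)$. All these quantities must coincide, and so must $g=G+g(x,0)$ on $I_V(x)$. ∎

### A.4 Proof of Corollary 3.1

The passage from analyticity to generic experiments is a familiar one; compare [18].

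With $u_i=c_i\nu_iz_i$, Eq. (4) becomes

$$\partial_tf=k\Bigl(v-gf-\sum_i\frac{f-u_i}{c_i}\Bigr),\qquad\partial_tu_i=\nu_i(f-u_i).\tag{26}$$

Every cube $|f|,|u_i|\le\bar\mu$ with $\bar\mu\ge\sup\mu$ is invariant, since the vector field does not point outwards on any face. Thus (1)–(2) is an affine system in $\mathbf w$ with bounded coefficients, and the solution exists on $\Omega$ for every bounded input.

Because $\varepsilon>0$, the integral equations are real analytic on the space of bounded functions. Their linearisations are uniquely solvable by Picard iteration. By the analytic implicit function theorem, $h\mapsto y[h]$ is real analytic from $C^0([0,T])$ to $L^\infty(0,T)$.

For two different laws, Theorem 3.1 provides $\psi$ such that the analytic functional

$$\mathcal F(h)\triangleq\int_0^T\psi\,\bigl(y[h]-\widetilde y[h]\bigr)\,dt$$

is not identically zero.

A centred Gaussian element of a separable Banach space has an almost surely convergent expansion $h=\sum_jX_jh_j$, with independent standard normal variables $X_j$ [19, Sect. 3.5]. Here the $h_j$ span a dense subspace of $C^0([0,T])$. Indeed, if a measure on $[0,T]$ annihilates them, its pairing with $h$ has zero variance. Its Fourier transform, which is entire, then vanishes on a set of positive measure, so the measure is zero.

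Fix $j_0$ and condition on the $X_j$ with $j>j_0$. The zero set of a nonzero analytic function on $\mathbb R^{j_0}$ is null. Hence, almost surely, either $\mathcal F(h)\ne0$ or $\mathcal F$ vanishes on $h+\operatorname{span}\{h_1,\dots,h_{j_0}\}$. If the second alternative held for every $j_0$, density would give $\mathcal F\equiv0$. This proves the first assertion.

Density of the span also means that the law of $h$ has full support. An independent sequence of records is therefore almost surely dense in $C^0([0,T])$. The second assertion follows from continuity of the outputs and Theorem 3.1. ∎

### A.5 Proof of Theorem 3.3

On $J$, the fluid variables decouple, and the linear string equations transform to

$$\partial_x^2\widehat v=Q(s)\widehat v,\qquad\widehat w_2-\widehat w_1=s^{-1}\partial_x\widehat v,\qquad Q(s)\triangleq s^2+2Ns\widehat K(s).$$

With primes denoting derivatives in $x$, define

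$$X(x,s)\triangleq x+\frac{s\,\phi(x)}{(1+s)^3},\qquad\widetilde Q\triangleq X'^2Q-\frac{X'''}{2X'}+\frac{3X''^2}{4X'^2}.$$

Let $\widetilde K$ be the kernel whose transform is $(\widetilde Q-s^2)/(2Ns)$.

**Properties of the kernel.** For $\operatorname{Re}s\ge0$, Eq. (6) gives $\operatorname{Re}(1/\widehat K)\ge g(x,0)>0$. Thus $\widehat K$ is stable, and $\operatorname{Re}\widehat K(\mathrm i\omega)\ge C^{-1}(1+\omega^2)^{-1}$.

For small $\phi$, $X'$ has no zero in this half-plane, and $\widetilde Q-Q$ vanishes at $s=0$. The correction $(\widetilde Q-Q)/(2Ns)$ is therefore a stable real rational function, with coefficients smooth in $x$. At infinity it equals $\phi'(x)/(Ns)+O(s^{-2})$. Its real part at $s=\mathrm i\omega$ is $O\bigl(\|\phi\|_{C^3}(1+\omega^2)^{-1}\bigr)$. These facts give admissibility and the first property.

**Equality of the responses.** Every solution of $\widehat v''=Q\widehat v$ is an entire function of $x$, because $Q$ does not depend on $x$. Direct differentiation shows that its Liouville transform

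$$X'(x,s)^{-1/2}\,\widehat v\bigl(X(x,s),s\bigr)$$

solves the equation with $\widetilde Q$. It coincides with $\widehat v$ near both ends of $J$.

Each layer defines a causal linear map from its two incoming waves to its two outgoing waves. Solutions grow at most exponentially, and for large real $s$ the transformed boundary value problems are uniquely solvable. The preceding observation shows that the two maps have the same Laplace transform, so they coincide. One layer can thus be replaced by the other without changing the solution outside $J$. The argument uses linearity only inside $J$, and so proves both remaining properties. ∎

### A.6 Proof of Theorem 3.4

Let $\Psi_{\rm f}$ be the kernel $\Psi$ of the frictionless system, and set $\lambda=2\|\Psi_{\rm f}\|_\infty/\min a$. Fix a launch time $\tau_0>0$, and let $\Omega'$ be $\Omega$ shifted by $\tau_0$ in $\tau$. On $\Omega'\cap\{\tau>\tau_0\}$, the frictionless velocity produced by $P_{\tau_0}$ satisfies

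$$aP_{\tau_0}+\Psi_{\rm f}*P_{\tau_0}\ge\tfrac12\min a.\tag{27}$$

Let $(\mathbf w_\pm,F_\pm)$ correspond to the inputs $h\pm bP_{\tau_0}$, and let $(\mathbf w,F)$ correspond to $h$. By causality, $\mathbf w_\pm-\mathbf w$ vanishes for $\tau<\tau_0$. On $\Omega'$, it solves the frictionless system with input $\pm bP_{\tau_0}$ and source $-\mathbf e(F_\pm-F)$. No bottom condition enters this problem.

The source is bounded independently of $b$. Equations (16) and (27) therefore give $v_\pm\to\pm\infty$ uniformly on $\Omega'\cap\{\tau>\tau_0\}$. By saturation, $F_++F_-\to0$ pointwise and boundedly on this set.

The function $\frac12(\mathbf w_++\mathbf w_-)-\mathbf w$ has zero input, and its source tends to $\mathbf eF$. By (20) and dominated convergence, the limit (12) exists and

$$Y(\tau_0,t)=\int_0^{(t-\tau_0)/2}\Bigl[a^\dagger(x)F(x,t-2x)+\int_{\tau_0}^{t-2x}\Psi^\circ(x,t-2x-\tau)F(x,\tau)\,d\tau\Bigr]dx,$$

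where $F$ is written in the variables $(x,\tau)$. The right-hand side is Lipschitz in $\tau_0$. Differentiating it at fixed $t$, and returning to physical time, gives (13).

For almost every launch time, Eq. (13) is a Volterra equation of the second kind in $x$, with a bounded kernel and with $\min a^\dagger>0$. It therefore has a unique bounded solution. If $\mathbf A=\mathbf 0$, then $a^\dagger=1$ and $\Psi^\circ=0$. ∎

**Verification for the FrBD law.** Let $\mathbf n=\mathbf 0$, let $\mu$ lie between positive constants, and suppose that $\mu(x,v)\to\mu_\infty(x)$ as $|v|\to\infty$. For bounded initial states, the invariant cubes of (26) bound $f$ and the $u_i$ independently of the input. Hence $F=Nf$ is bounded, and

$$\partial_tf=-kg\,(f-v/g)+O(1).$$

If $v\to\pm\infty$ uniformly on $[t-\theta,t]$, then $g\to\infty$ and $v/g\to\pm\mu_\infty$ uniformly there. Variation of constants gives $f(x,t)\to\pm\mu_\infty(x)$. Thus saturation holds with $F_\infty=N\mu_\infty$.
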